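# Best-Case Measurement Bounds for Rescaled Matching Pursuit on Randomly Perturbed Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far a favourable signal can lower the number $N$ of Gaussian measurements needed by the Rescaled Matching Pursuit (RMP) of Li and Ye. Let $k$ be large, $k^{1+\varepsilon}\le d\le e^k$ and $N\ge(1+\varepsilon)k$. Take any vector in $\mathbb R^d$ with $k$ nonzero entries and dynamic range at most $d$, and perturb these entries by independent Gaussian relative errors of size $1/(4\sqrt{\ln d})$. We prove that RMP, stopped at $k$ distinct indices, misses the support with high probability unless $N\gtrsim k\ln d/\ln\ln d$. This order is attained by a suitable vector, whereas Orthogonal Matching Pursuit needs only $O(k)$ measurements in its best case. More generally, for pursuits that rescale and update $p$ coefficients per iteration, the optimal order is $k+k\ln d/(p\ln(2+p^{-1}\ln d))$. We also show that the iteration count in the probability bound of Li and Ye cannot be removed if the columns on the support may be any well-conditioned system.

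**Keywords:** support recovery; rescaled matching pursuit; Gaussian measurements; lower bound; dynamic range

**MSC:** 94A12; 41A65; 60B20

## 1. Introduction

A basic task of compressed sensing is to find the support $S$ of a vector $x\in\mathbb R^d$ with $k$ nonzero entries from the data $f=\Phi x$. Here $\Phi$ is an $N\times d$ matrix with columns $\varphi_1,\dots,\varphi_d$. We call $\Phi$ Gaussian if its entries are independent $\mathcal N(0,1/N)$ variables.

Greedy algorithms repeatedly select the column best correlated with the residual. Matching Pursuit (MP) [1] then changes one coefficient, while Orthogonal Matching Pursuit (OMP) recomputes all the selected ones. Building on Petrova [2], Li and Ye [3] introduced Rescaled Matching Pursuit (RMP), which follows each MP step by an optimal rescaling. Its update costs $O(N)$ operations. They proved the following guarantee for the admissible matrices of [4], a class of matrices with independent columns that includes the Gaussian one.

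**Theorem 1** ([3], Theorem 6)**.** *Let $\Phi$ be admissible and independent of $x$, and let $L$ bound the number of iterations in which RMP collects $k$ indices. Then RMP finds $S$ with probability at least $1-4L(d-k)e^{-cN/k}$.*

Thus $O(k\ln d)$ measurements suffice when $L$ is polynomial in $d$. This agrees with the bound of Tropp and Gilbert [4] for OMP, and it is concluded in [3] that the two algorithms behave alike under random measurements.

OMP, however, does much better when the entries of $x$ decay. Fletcher and Rangan [5] observed this numerically. Wen, Zhang and Yu [6] proved that $O(k+\ln d)$ Gaussian measurements suffice when consecutive magnitudes decrease by a fixed factor; see also [7,8]. We ask whether RMP can profit in the same way from some choice of magnitudes. We use the following model, in the spirit of smoothed analysis [9].

**Definition 1.** A *profile* is a vector $a\in\mathbb R^d$ whose support $S$ has $k$ elements. Its *dynamic range* is $R=\max_{j\in S}|a_j|/\min_{j\in S}|a_j|$. The *perturbed signal* with profile $a$ is
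$$x_j=a_j(1+\nu\xi_j),\qquad \nu=\frac1{4\sqrt{\ln d}},$$
where the $\xi_j$ are standard Gaussian, independent of each other and of $\Phi$.

With probability at least $1-1/d$,
$$|a_j|/2\le|x_j|\le 3|a_j|/2\qquad (j\in S).\tag{1}$$

Let $k^{1+\varepsilon}\le d\le e^k$, $R\le d$ and $N\ge(1+\varepsilon)k$. We show that in this model the best profile saves RMP exactly a factor of order $\ln\ln d$, while it saves OMP a factor of order $\ln d$. The lower bound holds for every rule that rescales, changes one coefficient and reduces the residual at least as much as MP does. Order $\ln d$ coefficient changes per iteration are necessary and sufficient to reach $N=O(k)$.

The proof sets two requirements against each other. A pursuit that never selects a wrong column must reduce its residual quickly. On the other hand, the columns not yet found act as noise, so most of the coefficients already computed are inaccurate and must be changed again before the residual can become much smaller.

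The closest lower bound that we know is Wainwright's [10] for the Lasso, which is also insensitive to the magnitudes but rests on the optimality conditions of a convex program. The negative results for greedy methods in [11,12] concern signals chosen after the matrix, or specially built dictionaries.

In Section 2, we define the algorithms. In Section 3, we prove the lower bound, and in Section 4 we show that it is attained. In Section 5, we examine the factor $L$ in Theorem 1. Section 6 contains our conclusions.

## 2. Pursuit Algorithms with $p$ Updates

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $x_I$, $\Phi_I$ for restrictions to an index set $I$. Ties are broken by a fixed ordering of the indices.

**$p$-Update Pursuit**

**Input:** $\Phi$, $f$, $k$.

**Step 1:** Put $x^0=0$, $r_0=f$, $\Lambda_0=\emptyset$, $m=1$.

**Step 2:** Choose $i_m$ maximizing $|\langle r_{m-1},\varphi_i\rangle|$, and put
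$$\theta_m=\langle r_{m-1},\varphi_{i_m}\rangle,\quad \Lambda_m=\Lambda_{m-1}\cup\{i_m\},\quad x^m=s_mx^{m-1}+z_m,\quad r_m=f-\Phi x^m.$$
Here $s_m\in\mathbb R$ and $z_m\in\mathbb R^d$ are Borel functions of $f$ and $(i_u,\varphi_{i_u})_{u\le m}$. For all values of these arguments we require:

- (P1) $z_m$ has at most $p$ nonzero entries, all in $\Lambda_m$;
- (P2) $\|r_m\|\le\|r_{m-1}-\theta_m\varphi_{i_m}\|$.

**Step 3:** If $\#\Lambda_m<k$, increase $m$ and repeat Step 2.

**Output:** $\Lambda_m$ and $x^m$.

The pursuit *succeeds* if it stops with $\Lambda_m=S$. The stopping rule and this criterion are those of [3]. By (P2),
$$\|r_m\|^2\le\|r_{m-1}\|^2-(2-\|\varphi_{i_m}\|^2)\theta_m^2.\tag{2}$$

RMP takes $x^m=s_m(x^{m-1}+\theta_m\mathbf e_{i_m})$, where $\mathbf e_i$ is the $i$th unit vector and $s_m$ minimizes $\|r_m\|$. Hence RMP and MP are 1-update pursuits, and OMP is a $k$-update pursuit.

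For $p\ge2$ we use a variant of cyclic matching pursuit [13], denoted $\mathrm{CMP}_p$. An *elementary step* on $i$ adds $\langle r,\varphi_i\rangle/\|\varphi_i\|^2$ to the $i$th coefficient, where $r$ is the current residual. In iteration $m$, $\mathrm{CMP}_p$ makes an elementary step on $i_m$. It then makes $p-1$ more, each on the index in $\Lambda_m$ that has waited longest since its last elementary step. This is a $p$-update pursuit whose update costs $O(pN)$ operations.

As in [4], we use restricted runs. The *run restricted to $I$* has the same data $f$, maximizes only over $i\in I$, and is continued indefinitely. Its residuals $r_t^I$ are functions of $f$ and $\Phi_I$. A run on a larger index set coincides with it until that run selects an index outside $I$.

From now on, $S=\{1,\dots,k\}$, and $x^t,r_t,\Lambda_t$ refer to the run restricted to $S$. Put
$$\ell_t=\max_{i\in S}|\langle r_t,\varphi_i\rangle|,\qquad L_S=\inf\{t:\Lambda_t=S\}.$$
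Success implies that $L_S<\infty$ and
$$|\langle r_t,\varphi_i\rangle|\le\ell_t\qquad(t<L_S,\ i\notin S).\tag{3}$$
Conversely, if $L_S<\infty$ and the inequalities (3) are strict, then the pursuit succeeds.

## 3. A Lower Bound for Gaussian Measurements

**Theorem 2.** *For each $\varepsilon\in(0,1]$ there are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $d\ge k^{1+\varepsilon}$ and $N\ge(1+\varepsilon)k$. Let $\Phi$ be Gaussian, and let $x$ be the perturbed signal of any profile with $\ln R\le d^c$. If*
$$pN\ln\left(\frac{2N}{k}\cdot\frac{\ln(dR)}{\ln d}\right)\le c\,k\ln d,\tag{4}$$
*then every $p$-update pursuit succeeds with probability at most $k^{-c}$.*

In particular, RMP needs $N\gtrsim k\ln d/\ln\ln d$ whenever $\ln R$ is bounded by a fixed power of $\ln d$. By Markov's inequality, the theorem also gives fixed signals: for all $x$ outside a set of probability $k^{-c/2}$, the success probability over $\Phi$ is at most $k^{-c/2}$.

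We need two lemmas. The first collects standard estimates; see [14,15].

**Lemma 1.** *Let $t>0$ and $1\le u\le N$.*

*(a) With probability at least $1-2e^{-Nt^2/2}$, all singular values of an $N\times u$ Gaussian matrix are within $\sqrt{u/N}+t$ of $1$.*

*(b) A standard Gaussian variable $\xi$ satisfies $\mathrm{Prob}\{|\xi|\ge t\}\le e^{-t^2/2}$.*

*(c) $\mathrm{Prob}\{\chi_u^2>t\}\le e^{-t/8}$ if $t\ge4u$, and $\mathrm{Prob}\{\chi^2_u<2u/3\}\le e^{-u/36}$.*

The second describes what remains unknown to a run that has seen only some of the columns.

**Lemma 2.** *Let $N\ge k$, let $\Phi$ be Gaussian and let $x$ be a perturbed signal. Let $\emptyset\ne A\subsetneq S$, $H=S\setminus A$ and $Q\subsetneq H$. Let $\mathcal F_Q$ be generated by $f$, $x_H$ and $\Phi_{A\cup Q}$, and put*
$$\alpha=\min_{i\in A}|a_i|,\qquad\sigma^2=\|x_{H\setminus Q}\|^2/N.$$
*There are $\mathcal F_Q$-measurable chi-square variables $X_0,X_1,X_2$, with $N-\#A-\#Q$, $\#A$ and $\#Q$ degrees of freedom, such that the following hold conditionally on $\mathcal F_Q$.*

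*(i) $x_A$ is Gaussian with covariance at least $\big((\nu\alpha)^{-2}+\|\Phi_A\|^2\sigma^{-2}\big)^{-1}I$.*

*(ii) If $j\in H\setminus Q$ and $r=r_t^{A\cup Q}$, then $\langle r,\varphi_j\rangle$ is Gaussian with variance at most $\|r\|^2/N$. Its mean $\mu$ satisfies*
$$\left|\mu-\frac{X_0}Nx_j\right|\le\frac{|x_j|}N\left(\frac{\sqrt{X_1}}{\nu\alpha\,\sigma_{\min}(\Phi_A)}+\frac{\sqrt{X_2}}\sigma\right)\|r\|.$$

**Proof.** Condition first on $x_H$ and $\Phi_{A\cup Q}$. Then $x_A$ and $\Phi_{H\setminus Q}$ are independent and Gaussian. Knowing $f$ is equivalent to knowing
$$y=f-\Phi_Aa_A-\Phi_Qx_Q=\Phi_A(x_A-a_A)+\Phi_{H\setminus Q}x_{H\setminus Q}.$$
This vector is centred Gaussian with covariance $\Sigma=\Phi_AD^2\Phi_A^T+\sigma^2I$, where $D=\mathrm{diag}(\nu|a_i|)_{i\in A}$. Given $y$, the covariance of $x_A$ is $(D^{-2}+\sigma^{-2}\Phi_A^T\Phi_A)^{-1}$, which proves (i). Also, given $y$, the column $\varphi_j$ is Gaussian with mean $(x_j/N)\Sigma^{-1}y$ and covariance at most $I/N$.

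Let $V$ be the range of $\Phi_{A\cup Q}$. Let $P_0$, $P_1$, $P_2$ be the orthogonal projections onto $V^\perp$, onto the range of $\Phi_A$, and onto the orthogonal complement of that range in $V$. They commute with $\Sigma$. The vector $g=\Sigma^{-1/2}y$ is standard Gaussian, and we put $X_i=\|P_ig\|^2$.

Since $r$ is $\mathcal F_Q$-measurable, $\mu=(x_j/N)\langle\Sigma^{-1/2}g,r\rangle$. We have $\Sigma=\sigma^2I$ on the ranges of $P_0$ and $P_2$, and $\Sigma\succeq(\nu\alpha\,\sigma_{\min}(\Phi_A))^2I$ on the range of $P_1$. As $r-y\in V$, we have $P_0r=\sigma P_0g$. So the $P_0$-part of the inner product equals $X_0$. The Cauchy–Schwarz inequality bounds the other two parts. $\square$

**Proof of Theorem 2:** Put
$$\gamma=\frac\varepsilon{16},\qquad s=\frac{1-(1+\varepsilon)^{-1/2}}2,\qquad\eta=\left(\frac{\gamma s}{23}\right)^2,\qquad n=\lfloor\eta k\rfloor,$$
$$\rho=\ln(dR),\qquad\lambda=(1-\gamma)\sqrt{2\ln d},\qquad K=\frac N{\lambda^2}\le\frac N{\ln d}.$$
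The constants $C,C',c_1$ below depend on $\varepsilon$ but not on $c$. We take $c$ small and then $k_0$ large. In particular, $\rho\le2d^{\eta/16}$, and (4) gives $pK\le2ck\le k$.

*Step 1. Success forces fast decay.* Let $E_1$ be the event that (1) holds, that the singular values of $\Phi_S$ lie in $[s,3]$, and that $\|\varphi_j\|^2\le3/2$ for all $j\in S$. It fails with probability at most $1/d+e^{-c_1k}$. Let $E_2$ be the event that
$$\ell_t\ge\|r_t\|/\sqrt K\qquad\text{for all }t<L_S.$$

Suppose that $E_2$ fails, and take the first time $t$ at which it does. The columns outside $S$ are independent of $(x,\Phi_S)$. Hence (3) holds at that time with conditional probability at most
$$(1-\mathrm{Prob}\{|\xi|\ge\lambda\})^{d-k}\le\exp(-d^\gamma).$$
Here we used $\mathrm{Prob}\{|\xi|\ge\lambda\}\ge c_1d^{-(1-\gamma)^2}/\sqrt{\ln d}$.

It remains to show that $E=E_1\cap E_2$ is unlikely. On $E$, inequality (2) gives
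$$\|r_{t+1}\|^2\le e^{-1/(2K)}\|r_t\|^2\qquad(t<L_S).\tag{5}$$
Since $\ell_0^2\le\frac32\|r_0\|^2$ on $E_1$, the event $E$ is empty unless $K\ge2/3$. So we assume $K\ge2/3$, which gives $p\le3ck\le n/2$.

*Step 2. Choice of a scale.* Arrange that $|a_1|\ge\dots\ge|a_k|$. The numbers $|a_j|$ with $n<j\le2n$ fall into at most $1+\log_2R\le2\rho$ dyadic classes. So there are $n'=\lceil n/(2\rho)\rceil$ consecutive indices $q+1,\dots,q+n'$ in $(n,2n]$ with $|a_{q+n'}|\ge|a_{q+1}|/2$. Put
$$b=|a_{q+1}|,\quad A=\{1,\dots,q\},\quad H=S\setminus A,\quad h=\lceil n'/2\rceil,\quad\mathcal Q=\{Q\subset H:\#Q<h\}.$$
Then $n/(4\rho)\le h\le1+n/\ln d$. Therefore
$$\#\mathcal Q\le(ek/h)^h\le\min\{2^n,(C\rho)^h\}.$$

For $Q\in\mathcal Q$, use the notation of Lemma 2. Let $G_Q\in\mathcal F_Q$ be the event that (1) holds on $H$, that the singular values of $\Phi_A$ lie in $[s,3]$, and that
$$X_0\le4N,\qquad X_1\le8n,\qquad X_2\le\eta h\ln d.$$
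By Lemma 1(c), the probability that $E_1$ holds and some $G_Q$ fails is at most
$$2^n(e^{-N/2}+e^{-n})+(C\rho\,d^{-\eta/8})^h\le2(2/e)^n+C'd^{-\eta/16}.$$

At least $h$ of the indices $q+1,\dots,q+n'$ lie outside $Q$. Thus on $G_Q$,
$$\alpha\ge b,\qquad\sigma^2\ge\frac{hb^2}{16N},\qquad|x_j|\le\frac{3b}2\quad(j\in H).\tag{6}$$

*Step 3. Few indices of $H$ are selected early.* Put $\beta=6b\sqrt K/\gamma$. Let $Q\in\mathcal Q$, $j\in H\setminus Q$ and $r=r_t^{A\cup Q}$. On $G_Q$, Lemma 2(ii) and (6) give
$$|\mu|\le6b+\left(\frac{6\sqrt8}s+6\right)\sqrt{\frac{\eta\ln d}N}\,\|r\|\le6b+\frac{\gamma\|r\|}{\sqrt K}.$$
This is at most $2\gamma\|r\|/\sqrt K$ if $\|r\|>\beta$. Consequently, on $G_Q\cap\{\|r\|>\beta\}$,
$$\mathrm{Prob}\{|\langle r,\varphi_j\rangle|\ge\|r\|/\sqrt K\mid\mathcal F_Q\}\le e^{-(1-2\gamma)^2\lambda^2/2}\le d^{-1+6\gamma}.\tag{7}$$

Let $\tau$ be the first time with $\|r_\tau\|\le\beta$. On $E$ we have $\|r_0\|\le\frac92\sqrt kRb\le e^\rho\beta$. By (5) and $K\le k$, it follows that $\min\{\tau,L_S\}\le T:=\lceil4k\rho\rceil$.

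Suppose that $E$ and all $G_Q$ hold, and that $h$ distinct indices of $H$ are selected by time $\min\{\tau,L_S\}$. Let $j_1,\dots,j_h$ be the first $h$ of them, entering at the iterations $t_1<\dots<t_h\le T$. Put $Q_u=\{j_1,\dots,j_u\}$. For each $u\le h$, the following event occurs:
$$B_u=G_{Q_{u-1}}\cap\big\{\|r\|>\beta,\ |\langle r,\varphi_{j_u}\rangle|\ge\|r\|/\sqrt K\big\},\qquad r=r_{t_u-1}^{A\cup Q_{u-1}}.$$

For fixed sequences $(j_u)$ and $(t_u)$, the $\sigma$-fields $\mathcal F_{Q_u}$ increase and $B_u\in\mathcal F_{Q_u}$. By (7), the intersection of the $B_u$ has probability at most $d^{(-1+6\gamma)h}$. Summing over the sequences gives at most
$$\binom Thk^hd^{(-1+6\gamma)h}\le\big(Ck\rho^2d^{-1+6\gamma}\big)^h\le Cd^{-\gamma},$$
because $k\le d^{1-8\gamma}$ and $\rho^2\le d^\gamma$.

Note that $\#H\ge h$. Outside the exceptional events listed so far, $E$ therefore implies
$$\tau<L_S,\qquad\Lambda_\tau\cap H\in\mathcal Q.\tag{8}$$

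*Step 4. Rescaling cannot repair the coefficients.* For $Q\in\mathcal Q$, let $w^Q$ be the first iterate of the run restricted to $A\cup Q$ whose residual has norm at most $\beta$. Put $w^Q=0$ if there is none. This vector is $\mathcal F_Q$-measurable. On $G_Q$, Lemma 2(i) and (6) show that the conditional covariance of $x_A$ is at least
$$\left(\frac{16\ln d}{b^2}+\frac{144N}{hb^2}\right)^{-1}I\succeq\omega^2I,\qquad\omega^2:=\frac{nb^2}{600N\rho}.$$

Fix $J\subset A$ with $\#J\ge n/2$, and put $v=\lceil n/3\rceil$. Project $x_J$ onto a $v$-dimensional subspace of $\mathbb R^J$ orthogonal to $w^Q_J$. The projection has conditional density at most $(2\pi\omega^2)^{-v/2}$. A ball of radius $\zeta\omega\sqrt v$ in $\mathbb R^v$ has volume at most $(2\pi e\zeta^2\omega^2)^{v/2}$. Taking $\zeta=2^{-12}/\sqrt e$, we see that
$$\mathrm{dist}(x_J,\mathbb Rw^Q_J)\ge\zeta\omega\sqrt{n/3}\tag{9}$$
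fails on $G_Q$ with conditional probability at most $2^{-4n}$. There are at most $2^{3n}$ pairs $(Q,J)$. After discarding probability $2^{-n}$, we may assume (9) for all of them.

*Step 5. The contradiction.* Assume $E$, (8) and (9). Put $Q=\Lambda_\tau\cap H$, so that $x^\tau=w^Q$. Let $m=\lfloor n/(2p)\rfloor\ge n/(4p)$. Since $\#\Lambda_{\tau+m}\le2n+h+m<k$, we have $\tau+m<L_S$.

By (P1), the vectors $z_{\tau+1},\dots,z_{\tau+m}$ all vanish on a set $J\subset A$ with $\#J\ge n/2$. Hence $x_J^{\tau+m}\in\mathbb Rw_J^Q$. From (9) and (5),
$$\frac{s^2\zeta^2\omega^2n}3\le\|r_{\tau+m}\|^2\le\beta^2e^{-m/(2K)}.$$
Insert the values of $\omega$ and $\beta$, and use $K\le N/\ln d$ and then (4). We obtain
$$\frac n{4p}\le m\le\frac{2N}{\ln d}\ln\left(\frac{CN^2\rho}{k^2\ln d}\right)\le\frac{C'N}{\ln d}\ln\left(\frac{2N\rho}{k\ln d}\right)\le\frac{C'ck}p.$$
This is false for small $c$. So $E$ is contained in the exceptional events of Steps 2–4. Their probabilities and those in Step 1 add up to at most $k^{-c}$. $\square$

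## 4. Sharpness of the Lower Bound

**Theorem 3.** *There are absolute constants $C$ and $k_0$ with the following property. Let $k\ge k_0$, $k<d\le e^k$, $1\le p\le k$, and*
$$N\ge Ck,\qquad pN\ln(N/k)\ge Ck\ln d.$$
*Put $\kappa=\min\{k,10^{-6}N/\ln d\}$. The profile $a_j=e^{-j/\kappa}$, $1\le j\le k$, has $R\le d$. For its perturbed signal and Gaussian $\Phi$, RMP (if $p=1$) or $\mathrm{CMP}_p$ (if $p\ge2$) succeeds with probability at least $1-C/k$. So does OMP.*

Fix $\varepsilon\in(0,1]$. Let $N_p(k,d)$ be the least $N\ge(1+\varepsilon)k$ for which some $p$-update pursuit, given $N$ Gaussian measurements, succeeds with probability at least $1/2$ on the perturbed signal of some profile with $R\le d$.

**Corollary 1.** *For large $k$, $k^{1+\varepsilon}\le d\le e^k$ and $1\le p\le k$,*
$$N_p(k,d)\asymp k+\frac{k\ln d}{p\ln(2+p^{-1}\ln d)},$$
*with constants depending only on $\varepsilon$. For $p=1$ this order is $k\ln d/\ln\ln d$, and RMP attains it.*

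Indeed, put $v=N/k$ and $u=p^{-1}\ln d$. Theorem 2 requires $v\ln(4v)\ge cu$. Theorem 3 applies once $v\ge C$ and $v\ln v\ge Cu$. Both conditions give $v\asymp1+u/\ln(2+u)$.

Taking $p=k$ in Theorem 3 gives a profile for which OMP needs only $O(k)$ measurements. By Theorem 2, RMP needs more for the same profile, by a factor of order at least $\ln d/\ln\ln d$. For $d=\lfloor e^k\rfloor$, this is $k$ against $k^2/\ln k$.

The proof of Theorem 3 uses two deterministic lemmas. Both assume, for some $0<\delta\le1/100$, that
$$\|\Phi_J^T\Phi_J-I\|\le\delta(\#J/k)^{1/4}\qquad(J\subset S).\tag{10}$$
Then the residual norms are nonincreasing, by (2). Write
$$v_t=(x-x^t)_S,\qquad U_t=S\setminus\Lambda_t,\qquad e_t=(v_t)_{\Lambda_t}.$$
We have
$$\|v_t\|^2=\|x_{U_t}\|^2+\|e_t\|^2,\qquad\|\Phi_S^Tr_t-v_t\|\le\delta\|v_t\|.\tag{11}$$

**Lemma 3.** *Under (10), every $p$-update pursuit satisfies $\|e_t\|^2\le11\sqrt\delta\,k\|x\|_\infty^2$ for all $t$.*

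**Proof.** Normalize $\|x\|_\infty=1$. Let $y_1\ge\dots\ge y_k$ be the magnitudes of the entries of $x_S$, and put $y_u=0$ for $u>k$. Let $g=\lceil\delta k\rceil$. Since $\|r_t\|\le\|f\|$, we always have $\|v_t\|\le2\sqrt k$.

Consider the iteration at which the $u$th distinct index enters. If $u+g-1\le k$, then just before it at least $g$ of the $u+g-1$ largest entries are unselected. By (11), the correlation of one of them differs from its value by at most $2\delta\sqrt{k/g}\le2\sqrt\delta$. Thus $|\theta|\ge y_{u+g-1}-2\sqrt\delta$, which is trivially true also when $u+g-1>k$.

By (2), this iteration lowers the squared residual by at least $y_{u+g-1}^2-5\sqrt\delta$. Summing over $u\le\#\Lambda_t$ and using $g-1\le\delta k$, we get
$$\|r_t\|^2\le(1+\delta)\|x\|^2-\sum_{u\le\#\Lambda_t}y_u^2+6\sqrt\delta\,k\le\|x_{U_t}\|^2+7\sqrt\delta\,k.$$
On the other hand, $\|r_t\|^2\ge(1-\delta)\|v_t\|^2\ge\|x_{U_t}\|^2+\|e_t\|^2-4\delta k$. $\square$

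The next proof uses dyadic splitting, as in the Rademacher–Menshov inequality. The decay in (10) removes the usual logarithmic loss.

**Lemma 4.** *Assume (10). Suppose that at most $3k$ elementary steps, in any order and with repetitions allowed, turn a residual $r$ into $r'$. If $J\subset S$ is the set of indices used, then $\|\Phi_J^Tr'\|\le20\delta\|r\|$.*

**Proof.** Put $\epsilon_j=2\delta\sum_{i=1}^j(2^i/k)^{1/4}$. If $2^j\le6k$, then $\epsilon_j\le20\delta\le1/5$. For these $j$ we show by induction that a sequence of at most $2^j$ steps satisfies
$$\|\Phi_J^Tr'\|\le\epsilon_j\sqrt\Delta,\qquad\Delta=\|r\|^2-\|r'\|^2.\tag{12}$$
For one step the left side vanishes.

If (12) holds and $r-r'=\Phi_Jz$, then
$$\Delta=\|\Phi_Jz\|^2+2\langle\Phi_J^Tr',z\rangle\ge0.99\|z\|^2-0.4\sqrt\Delta\,\|z\|,$$
so $\|z\|\le2\sqrt\Delta$.

Now split a sequence of at most $2^{j+1}$ steps into two parts of at most $2^j$ steps. Let them have index sets $J_1,J_2$ and decrements $\Delta_1,\Delta_2$, and let $z$ be the coefficient change in the second part. The final correlations on $J_2$ have norm at most $\epsilon_j\sqrt{\Delta_2}$. Those on $J_1\setminus J_2$ had norm at most $\epsilon_j\sqrt{\Delta_1}$ after the first part, and then changed by $-\Phi_{J_1\setminus J_2}^T\Phi_{J_2}z$. By (10), the total norm is at most
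$$\epsilon_j\sqrt{\Delta_1+\Delta_2}+2\delta(2^{j+1}/k)^{1/4}\sqrt{\Delta_2}\le\epsilon_{j+1}\sqrt{\Delta_1+\Delta_2}.\qquad\square$$

**Proof of Theorem 3:** The constants $C_0,C_1$ below are absolute and independent of $C$. For large $C$, the hypotheses give
$$1\le\frac k\kappa\le\min\left\{\ln d,\ \frac p{24}\ln\frac Nk\right\}.\tag{13}$$
Hence $R\le d$ and $\kappa\ge1$. We use the notation $a_j=e^{-j/\kappa}$ for all $j\ge0$. Under (1), summing a geometric series gives
$$\sum_{j\in S:\,|x_j|\le y}x_j^2\le11\kappa y^2\qquad(y\ge0).\tag{14}$$

*Step 1. A good event.* Apply Lemma 1(a) to each $J\subset S$ of size $u$, with $t^2=4u\ln(ek/u)/N$. This shows that (10) holds with $\delta=C_0\sqrt{k/N}$, except with probability $2\sum_{u=1}^k(ek/u)^{-u}=O(1/k)$.

Next apply Lemma 2(ii) with $Q=\emptyset$ to each pair $(j,A)$ with $A=S\setminus\{j\}$, or with $j\ge2$ and $A=\{1,\dots,j-1\}$. Except with probability $O(1/k)$, the following hold for all these pairs and all $t\le k^2$:
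$$\frac12\le\frac{X_0}N\le4,\qquad X_1\le4k,\qquad|\langle r_t^A,\varphi_j\rangle-\mu|\le3\sqrt{\frac{\ln d}N}\,\|r_t^A\|.$$
We assume these inequalities together with (1) and (10). Since $16\sqrt{k/N}\le1$ and $\ln d/N\le10^{-6}/\kappa$, they yield
$$\left|\langle r_t^A,\varphi_j\rangle-\frac{X_0}Nx_j\right|\le\left(3+\frac{|x_j|}{\min_{i\in A}a_i}\right)\frac{\|r_t^A\|}{1000\sqrt\kappa}.\tag{15}$$
This good event depends only on $(x,\Phi_S)$.

We prove by induction that, for $t<L_S$ and $t\le k^2$,
$$\|e_t\|^2\le Y_t:=\|x_{U_t}\|^2+\kappa a_k^2,\tag{16}$$
$$\|r_t\|^2\le600\kappa\ell_t^2.\tag{17}$$

*Step 2. Inequality (16) implies (17).* Suppose first that $\|x_{U_t}\|^2\ge\kappa a_k^2$. Then $\|v_t\|^2\le3\|x_{U_t}\|^2$. An entry $x_j$ with $j\in U_t$ and $|x_j|>2\ell_t$ differs from its correlation by at least $|x_j|/2$. By (11), the squares of these entries sum to at most $12\delta^2\|x_{U_t}\|^2\le\frac12\|x_{U_t}\|^2$. So (14) gives $\|x_{U_t}\|^2\le88\kappa\ell_t^2$. Since $\|r_t\|^2\le2\|v_t\|^2$, (17) follows.

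Otherwise $\|r_t\|^2\le6\kappa a_k^2$. Take $j\in U_t$. Then $r_t=r_t^{S\setminus\{j\}}$, and (15) gives
$$\ell_t\ge\frac{|x_j|}2-\frac{\sqrt6}{1000}(3a_k+|x_j|)\ge\frac{a_k}5.$$
Again (17) follows.

*Step 3. Proof of (16).* For OMP we have $\Phi_{\Lambda_t}^Tr_t=0$, so (11) gives $\|e_t\|\le\delta\|v_t\|$ and hence (16).

For RMP, Lemma 3 gives $\|e_t\|^2\le25\sqrt{C_0}\,k(k/N)^{1/4}$. By (13) with $p=1$,
$$\kappa a_k^2\ge ke^{-3k/\kappa}\ge k(k/N)^{1/8}.$$
So (16) holds for large $C$.

For $\mathrm{CMP}_p$, assume (17) at all times before $t$, and write $n_u=\#\Lambda_u$. We first claim that
$$\|r_u\|^2\le3\cdot10^4\,\kappa a_{n_u}^2\qquad(u\le t).\tag{18}$$
If $n_u\le1$, this follows from $\|f\|^2\le50\kappa a_1^2$, a consequence of (14). Otherwise let $j=\max\Lambda_u\ge n_u$, and let $j$ first enter at iteration $m+1\le u$. Then $r_m=r_m^{\{1,\dots,j-1\}}$. By (15) and (17),
$$\ell_m=|\langle r_m,\varphi_j\rangle|\le6a_j+0.12\,\ell_m.$$
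Thus $\ell_m\le7a_j$ and $\|r_u\|^2\le\|r_m\|^2\le600\cdot49\,\kappa a_j^2$. This proves (18).

Put $u=\max\{0,\,t-\lceil k/(p-1)\rceil\}$, so that $t-u\le3k/p$. Every index of $\Lambda_t$ receives an elementary step during the iterations $u+1,\dots,t$. Indeed, if an index did not, then at least $k$ steps would have gone to distinct other indices that had waited longer, which is impossible. Lemma 4 and (11) now give $\|e_t\|\le22\delta\|r_u\|$.

On the other hand, (1) and $\sum_{j>k}a_j^2\le\kappa a_k^2/2$ give
$$Y_t\ge\frac14\sum_{j=n_t+1}^\infty a_j^2\ge\frac{\kappa a_{n_t}^2}{26}.$$
Since $n_t-n_u\le3k/p$, inequalities (18) and (13) imply
$$\|e_t\|^2\le C_1\delta^2e^{6k/(p\kappa)}Y_t\le C_1C_0^2(k/N)^{3/4}Y_t\le Y_t.$$
This completes the induction.

*Step 4. Conclusion.* If $L_S>k^2$, then (2) and (17) give
$$\tfrac18e^{-2k/\kappa}\le\|r_{k^2}\|^2\le50\kappa\,e^{-k^2/(1200\kappa)}.$$
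This is false for large $k$, because $\kappa\le k$. So $L_S\le k^2$.

Finally, condition on $(x,\Phi_S)$. By (17) and Lemma 1(b), all inequalities (3) are strict, except with probability at most $k^2d\,e^{-N/(1200\kappa)}\le1/d$. $\square$

## 5. Dependence on the Number of Iterations

The proof of Theorem 1 uses only two properties of $\Phi_S$: its least singular value is at least $1/2$, and it is independent of the other columns. When those columns are Gaussian and $L_S\le L$, the argument bounds the failure probability by $L(d-k)e^{-N/(8k)}$. For OMP one may take $L=k$. We show that, in this generality, RMP does need the resulting condition $N\gtrsim k\ln(L(d-k))$.

**Theorem 4.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $d>k\ge k_0$, $k^2\le L\le e^{ck}$ and $k\le N\le ck\ln(L(d-k))$. Then there are a fixed signal $x$ with support $S$ and a fixed matrix $\Phi_S$, with unit columns and singular values in $[1/2,3/2]$, for which RMP has $L_S\le L$. If the other columns form a Gaussian matrix, RMP succeeds with probability at most $(L(d-k))^{-c}$.*

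For $L=e^{ck}$, one fixed signal thus requires $N\gtrsim k^2$, while OMP needs $O(k\ln d)$ measurements for the same signal and columns.

**Proof of Theorem 4:** Put $n=\lfloor(k-2)/2\rfloor$ and $T=\lfloor L/(3k)\rfloor$. Draw $\alpha_j\in[1/2,1]$ and $\beta_j\in[0,2]$, for $j\le n$, uniformly and independently. For integers $l\ne l'$, the pair $(4l\alpha_j+\beta_j,\ 4l'\alpha_j+\beta_j)$ is uniform modulo $2$. So the parities of
$$m_j(l)=\lceil4l\alpha_j+\beta_j\rceil$$
and $m_j(l')$ differ with probability $1/2$. We have $T^2e^{-n/8}<1$ for small $c$. By Hoeffding's inequality, we can fix the parameters so that, whenever $1\le l<l'\le T$, these parities differ for at least $n/4$ values of $j$. We may also assume that the numbers $(\beta_j-m)/\alpha_j$, for $j\le n$ and integers $m\ge0$, are distinct and not integers.

The columns of $\Phi_S$ lie in mutually orthogonal lines and planes. One line contains $\varphi_1$. For $j\le n$, the $j$th plane contains two columns $u_j,u_j'$ with $\langle u_j,u_j'\rangle=e^{-1/\alpha_j}\in[e^{-2},e^{-1}]$. The remaining one or two columns span further lines. The eigenvalues of $\Phi_S^T\Phi_S$ are within $1/e$ of $1$.

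Give $\varphi_1$ a large coefficient $M$. Give the remaining single columns the coefficients $e^{-4T-1}$ and, if there are two, $e^{-4T-2}$. In the $j$th plane, choose the coefficients so that
$$\langle f,u_j\rangle=e^{\beta_j/\alpha_j},\qquad\langle f,u_j'\rangle=0.$$
Both coefficients are nonzero.

Consider first MP restricted to $S$. Its first step removes $M\varphi_1$. After $m$ steps in the $j$th plane, one of the two correlations in that plane is zero and the other has magnitude $e^{(\beta_j-m)/\alpha_j}$. The nonzero one belongs to $u_j$ exactly when $m$ is even. There are no ties, and all $k$ indices are selected within $3+n(4T+5)\le L$ steps.

For $1\le l\le T$, take the first residual whose correlations with $\Phi_S$ all have magnitude at most $e^{-4l}$, and multiply it by $e^{4l}$. Call the result $y_l$. At that moment the run is unfinished, and the $j$th plane has received $m_j(l)$ steps. The nonzero correlation of $y_l$ in that plane has magnitude in $[e^{-2},1]$. Hence
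$$e^{-4}n\le\|y_l\|^2\le2k,\qquad\|y_l-y_{l'}\|^2\ge e^{-4}n/4\quad(l\ne l').$$

Now consider RMP. Its first step is the same. Its residual $r_m$ is the projection of $r'=r_{m-1}-\theta_m\varphi_{i_m}$ onto $(f-r')^\perp$. The norm of $r'$ is bounded independently of $M$, so the direction of $f-r'$ tends to $\varphi_1$ as $M\to\infty$. The MP residuals after the first step are orthogonal to $\varphi_1$, and the MP maximizers are unique. By induction over the finitely many steps, RMP selects the same indices for large $M$, and its residuals converge to those of MP.

Fix such an $M$. The corresponding multiples $\tilde y_l$ of the RMP residuals satisfy, with an absolute $c_1>0$,
$$\|\Phi_S^T\tilde y_l\|_\infty\le2,\qquad c_1\sqrt k\le\|\tilde y_l\|\le2\sqrt k,\qquad\|\tilde y_l-\tilde y_{l'}\|\ge c_1\sqrt k.$$

By (3), success requires
$$Z:=\max_{i\notin S,\ l\le T}\langle\varphi_i,\tilde y_l\rangle\le2.$$
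This is a maximum of $W=T(d-k)\ge(L(d-k))^{1/3}$ centred, jointly Gaussian variables. Their variances are at most $4k/N$, and their mutual $L^2$-distances are at least $c_1\sqrt{k/N}$. Sudakov's inequality [15] gives $\mathbb EZ\ge c_2\sqrt{k\ln W/N}$ with an absolute $c_2>0$. This is at least $4$ for small $c$. Gaussian concentration [15] then yields
$$\mathrm{Prob}\{Z\le2\}\le\exp\left(-\frac{N(\mathbb EZ/2)^2}{8k}\right)\le W^{-c_2^2/32}.\qquad\square$$

## 6. Conclusions

For Gaussian measurements and perturbed signals, in the range of Corollary 1, the bound $O(k\ln d)$ for RMP can be improved by a factor of order $\ln\ln d$ for the best profile, and by no more for any profile. RMP attains the best order among 1-update pursuits, but it can fall behind OMP by a factor of order $\ln d/\ln\ln d$. Closing this gap takes $\Theta(\ln d)$ coefficient updates per iteration.

Two questions remain open. Theorem 2 covers almost all signals near each profile, and we have not excluded exceptional individual signals. In Theorem 4 the columns on the support are deterministic, so the matrix is not admissible. That theorem shows that the factor $L$ is unavoidable under the properties used in the proof of Theorem 1, but it does not decide whether $L$ is needed for a fully Gaussian matrix.
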